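\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{Idle Time and Utilization Bounds for Greedy Scheduling of
Periodic Real-Time Tasks with Reward Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much processor time a scheduler can waste by ignoring
deadlines, when periodic tasks start together and each job is
dropped at the end of its period. We show that, on one processor,
every work-conserving schedule idles for at most a fraction
$\prod_j(1-U_j)^+$ of the time, where $U_j$ is the utilization of
the tasks with the $j^{th}$ period, and that this bound is attained.
We then turn to the Greedy Maximizer of Hou and Kumar, a policy for
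tasks with concave rewards and individual reward requirements that
was known to be a $2$-approximation. With $m$ distinct periods and
no mandatory parts, we prove that it collects at least a fraction
$\rho_m=1-(1-1/m)^m$ of the maximum debt-weighted reward in every
frame, and that this fraction is best possible. The policy is
therefore a $1/\rho_m$-approximation. On any number of identical
processors it is an $e/(e-1)$-approximation. Finally, we ask up to
what load the policy fulfills all strictly feasible systems on one
processor. For rewards that are linear up to a cap, this threshold
is exactly $\rho_m$ with $m$ harmonic periods, and lies between
$1/2$ and $0.603$ with arbitrary periods. For general concave
rewards it is zero.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Many periodic computations, such as video decoding, are useful even
when they are cut short. Hou and Kumar \cite{HK} have modeled them
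by tasks that earn a concave reward in each period and that each
demand a minimum average reward. Their on-line policy, the
\emph{Greedy Maximizer}, records a debt for each task and runs the
job whose marginal reward, multiplied by its debt, is largest. They
have proved that this policy is feasibility optimal when there is a
single period, and is a $2$-approximation otherwise. In their
simulations it does far better than the factor $2$ suggests.

The Greedy Maximizer never compares deadlines. It can serve a job
that could have waited, let another job expire, and later find
nothing valuable to do. With arbitrary deadlines, this can waste
half of the processor. A periodic task, however, replaces its job at
the moment that the job expires. In this paper, we ask what this
property is worth: \emph{how much of the processor can a scheduler
waste on periodic tasks, if it never idles voluntarily?}

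We first answer this question. On one processor, the largest
possible idle fraction is $\prod_j(1-U_j)^+$, where $U_j$ is the
total utilization of the tasks with the $j^{th}$ period. The bound
holds however priorities change over time. It follows from an
inequality for arbitrary sets of jobs on identical processors, which
we prove with a random walk on time slots.

We then apply the bound to the Greedy Maximizer, for tasks without
mandatory parts. Let $m$ be the number of distinct periods and let
\[
\rho_m:=1-(1-1/m)^m>1-1/e .
\]
We prove that the worst ratio between the debt-weighted reward of
the policy in a frame and the maximum one is exactly $\rho_m$. Thus,
the approximation bound improves from $2$ to $4/3$ for two periods,
to $27/19$ for three, and to $e/(e-1)<1.582$ for any number,
regardless of the number of tasks. The optimality result of
\cite{HK} is the case $m=1$. On several processors, the guarantee
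holds with $\rho_{m+1}$ in place of $\rho_m$.

Since debts adapt, one bad frame does not imply a failure in the
long run. We therefore also study the load up to which the policy
meets all strictly feasible requirements on one processor. For
rewards that are linear up to a cap and harmonic periods, this
utilization bound is again exactly $\rho_m$. For the same rewards
and arbitrary periods, it lies between $1/2$ and $0.603$. For
general concave rewards, the policy can fail at arbitrarily small
loads.

Section \ref{section:related} reviews earlier work, and Section
\ref{section:model} gives the model. Section \ref{section:idle}
bounds the idle time of work-conserving schedules. Section
\ref{section:greedy} derives the approximation bounds, and Section
\ref{section:utilization} the utilization bounds. Section
\ref{section:conclusion} concludes with what remains open.

\section{Related Work}
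\label{section:related}

Rewards for partially executed jobs originate in the imprecise
computation model \cite{CLL} and the IRIS model \cite{DKT}. Aydin et
al.\ \cite{AMMM} have maximized the total reward of periodic tasks.
Hou and Kumar \cite{HK}, whose work is the closest to ours, have
introduced individual requirements and the Greedy Maximizer. We know
of no earlier improvement of their factor $2$ for this policy.

For jobs with arbitrary deadlines and partial values, Chang and Yap
\cite{CY} have shown that running the heaviest job is
$2$-competitive. Chrobak et al.\ \cite{CEN} and Chin and Fung
\cite{CF} have obtained $e/(e-1)$ by sharing the processor between
heavy and urgent jobs. The situation is similar for packets with
delivery requirements on a shared channel. Kang et al.\ \cite{KWJY}
have shown that the largest-deficit-first policy can be limited to
half of the feasible region. Tsanikidis and Ghaderi \cite{TG} have
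achieved a fraction $1-(1-1/K)^K$ for $K$ links under Markovian
traffic, with a randomized policy that uses deadlines. These
improvements change the policy. We show that, for periodic tasks,
the plain greedy rule already has a guarantee of this form, and that
it depends on the number of periods rather than the number of tasks.

Utilization bounds go back to Liu and Layland \cite{LL}, and Bini,
Buttazzo, and Buttazzo \cite{BBB} have given them a product form.
Such bounds say when no deadline is missed, whereas our idle time
bound limits the damage when deadlines are missed. Section
\ref{section:utilization} combines the two through the local pooling
argument of Dimakis and Walrand \cite{DW}. Du and de Veciana
\cite{DV} have developed related conditions for weighted deficits.
The idea of destabilizing a greedy policy by cycling through
schedules appears in Joo, Lin, and Shroff \cite{JLS}, who choose the
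arrivals for this purpose. In our setting, debts accrue at constant
rates, and the policy must produce the cycle by itself.

\section{System Model}
\label{section:model}

We use the model of \cite{HK}, extended from one processor to $N$
identical processors. Time is slotted. Each task $X$ in a finite set
$S$ releases a job at times $0,\tau_X,2\tau_X,\dots$, and the job is
dropped when the next one is released. In each slot, at most $N$
distinct jobs are executed. A \emph{frame} consists of $T$ slots,
where $T$ is the least common multiple of the periods. Throughout,
there are at most $m$ distinct periods. They are \emph{harmonic} if
each of them divides all larger ones. We write
\[
\mu:=m \mbox{ if } N=1,\qquad \mu:=m+1 \mbox{ if } N>1 .
\]

The $i^{th}$ execution of a job of $X$ earns the reward $r^i_X$,
where $r^1_X\geq r^2_X\geq\dots\geq r^{\tau_X}_X\geq0$. All rewards
are real numbers. Thus, we exclude the symbolic infinite rewards by
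which \cite{HK} encodes mandatory parts. Task $X$ earns a total of
$\tilde q_X(k)$ in frame $k$ and has a requirement $q^*_X>0$.

\begin{definition}
A policy \emph{fulfills} a system if
$\liminf_{k}\frac1k\sum_{l\leq k}\tilde q_X(l)\geq q^*_X$ for all
$X$. The requirements $q^*$ are \emph{feasible} if some policy
fulfills them, and \emph{strictly feasible} if $(1+\epsilon)q^*$ is
feasible for some $\epsilon>0$. A \emph{$p$-approximation policy}
fulfills $q^*$ whenever $pq^*$ is strictly feasible.
\end{definition}

Let $d_X(k)$ be the \emph{debt} of $X$ during frame $k$. Following
Algorithm 2 of \cite{HK}, with no reward earned before the first
frame, we set $d_X(1)=q^*_X$ and
\begin{equation}\label{equation:debt}
d_X(k+1)=[d_X(k)+q^*_X-\tilde q_X(k)]^+ .
\end{equation}
Since $d_X(k+1)\geq\sum_{l\leq k}(q^*_X-\tilde q_X(l))$, the system
is fulfilled if $d_X(k)/k\rightarrow0$ for all $X$.

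\begin{definition}
The \emph{weight} of the $i^{th}$ execution of a job of $X$ in frame
$k$ is $d_X(k)r^i_X$. In each slot, the \emph{Greedy Maximizer}
executes the $\min\{N,|S|\}$ jobs whose next executions have the
largest weights.
\end{definition}

All of our results, including the counterexamples, hold for every
way of breaking ties.

\section{Idle Time Analysis}
\label{section:idle}

In this section, we set rewards aside. We first prove an inequality
for arbitrary jobs and then specialize it to periodic tasks.

Consider finitely many jobs in the slots $1,\dots,T$. Job $J$ has an
interval of slots $W_J$, called its \emph{window}, and an integer
\emph{size} $1\leq c_J\leq|W_J|$. Its \emph{density} is
$\delta_J:=c_J/|W_J|$. A schedule executes $J$ in a set
$E_J\subseteq W_J$ of at most $c_J$ slots, and $J$ is
\emph{completed} if $|E_J|=c_J$. Let $z(t)$ be the fraction of the
$N$ processors that are idle in slot $t$.

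\begin{definition}
A schedule is \emph{work-conserving} if, whenever $z(t)>0$, each job
whose window contains $t$ is either executed in slot $t$ or
completed before slot $t$.
\end{definition}

For a slot $t$ with $z(t)>0$, we divide the jobs whose windows
contain $t$ into \emph{groups}. Group $0$ consists of the jobs
executed in slot $t$. The other jobs are grouped by the first slots
of their windows. Let $D_l(t)$ be the total density of group $l$,
divided by $N$.

\begin{theorem}\label{theorem:walk}
In every work-conserving schedule, all $D_l(t)$ are smaller than
$1$, and
\[
\sum_{t:\,z(t)>0}\frac{z(t)}{\prod_l(1-D_l(t))}\leq T .
\]
\end{theorem}
\begin{IEEEproof}
We start one random walk from each slot. A walk picks a random
processor in its current slot. It stops if the processor is idle,
and otherwise moves within the window of the job found there. We
show that each idle processor stops many walks.

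Formally, define a $T\times T$ matrix $A_J$ for each job. For $s\in
E_J$, let $A_J(s,s)=\delta_J$. If $J$ is completed, also let
$A_J(s,t)=1/|W_J|$ for $s\in E_J$ and $t\in W_J\setminus E_J$. All
other entries are zero. Each row of $A_J$ sums to at most $1$, and
rows outside $E_J$ vanish. If $J$ is completed, each column $t\in
W_J$ sums to exactly $\delta_J$.

Let $P:=\frac1N\sum_JA_J$. Then $P\mathbf 1\leq\mathbf 1-z$, so for
all $K$,
\[
\sum_{n=0}^KP^nz\leq\sum_{n=0}^KP^n(\mathbf 1-P\mathbf 1)
=\mathbf 1-P^{K+1}\mathbf 1\leq\mathbf 1 .
\]
Let $V(t):=\sum_{n\geq0}\sum_sP^n(s,t)$, which may be infinite, and
use the convention $0\cdot\infty=0$. Summing the coordinates of the
above inequality gives
\begin{equation}\label{equation:total}
\sum_tV(t)z(t)\leq T .
\end{equation}
By the definition of $V$, we also have
\begin{equation}\label{equation:visits}
V(t)=1+\frac1N\sum_J\sum_{s\in E_J}V(s)A_J(s,t).
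\end{equation}
The inner sum equals $\delta_JV(t)$ if $t\in E_J$. It is at least
$\delta_J\min_{s\in E_J}V(s)$ if $J$ is completed and $t\in W_J$.

Fix $t$ with $z(t)>0$, so that $V(t)<\infty$ by
(\ref{equation:total}), and write $D_l$ for $D_l(t)$. Number the
groups other than group $0$ so that their windows start at
$t_1<\dots<t_g$. Define the finite numbers
\[
v_l:=\min_{t_l\leq s\leq t}V(s),\qquad
F_l:=1+\sum_{i=1}^lD_iv_i,
\]
with $F_0=1$. By work conservation, a job $J$ in group $i\geq1$ is
completed, and $E_J\subseteq[t_i,t]\subseteq W_J$. In particular,
each slot of $[t_l,t]$ lies in the windows of all jobs of groups
$1,\dots,l$. Applying (\ref{equation:visits}) to these slots gives
$v_l\geq F_l$. Hence $F_l-F_{l-1}=D_lv_l\geq D_lF_l$, that is,
\[
(1-D_l)F_l\geq F_{l-1},\qquad 1\leq l\leq g .
\]
Applying (\ref{equation:visits}) to $t$ itself, now including group
$0$, gives $(1-D_0)V(t)\geq F_g$. It follows that every $D_l$ is
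smaller than $1$ and that $V(t)\geq1/\prod_{l=0}^g(1-D_l)$.
Substituting this into (\ref{equation:total}) completes the proof.
\end{IEEEproof}

Now let every job of a periodic task $X$ have size $c_X$. The
\emph{utilization} of $X$ is $u_X:=c_X/\tau_X$. Let $U_j$ be the
total utilization of the tasks with the $j^{th}$ period, and let
$U:=\sum_jU_j$. The \emph{idle fraction} of a frame is
$I:=\frac1T\sum_tz(t)$. The following systems turn out to be the
worst ones.

\begin{example}\label{example:nested}
Let $N=1$, and let $U_1,\dots,U_m\in(0,1]$ be rational numbers with
a common denominator $b\geq2$. The \emph{nested system} has tasks
$1,\dots,m$ with $\tau_j=b^{m-j+1}$ and $c_j=U_j\tau_j$. Give
priority to tasks with smaller indices. Since $c_j$ is a multiple of
$\tau_{j+1}$, induction shows that the slots left by tasks
$1,\dots,j-1$ form a union of whole windows of task $j$. Task $j$
takes a fraction $U_j$ of these slots. Thus, it receives a fraction
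$U_j\prod_{i<j}(1-U_i)$ of the frame, and $I=\prod_j(1-U_j)$.
$\blacksquare$
\end{example}

\begin{theorem}\label{theorem:idle}
Consider a work-conserving schedule of periodic tasks over $T$
slots, where $T$ is any common multiple of the periods. If $N=1$,
then
\begin{equation}\label{equation:product}
I\leq\prod_j(1-U_j)^+,
\end{equation}
and equality is possible for all rational $U_j\in(0,1]$. For every
$N$,
\begin{equation}\label{equation:mean}
I\leq\Big[\Big(1-\frac{U}{N\mu}\Big)^+\Big]^{\mu}
\leq1-\rho_\mu\min\Big\{\frac UN,1\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The function $x\mapsto1-[(1-x/\mu)^+]^\mu$ is concave and
non-decreasing, vanishes at $0$, and equals $\rho_\mu$ at $1$. This
gives the second inequality in (\ref{equation:mean}).

For the other bounds, we may assume $I>0$. Consider a slot $t$ with
$z(t)>0$. It lies in exactly one window of each task, so
$\sum_lD_l(t)=U/N$. These windows have at most $m$ different first
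slots, and group $0$ is empty if $N=1$. Hence there are at most
$\mu$ non-empty groups. Since all $D_l(t)<1$, the AM--GM inequality
gives $\prod_l(1-D_l(t))\leq(1-\frac{U}{N\mu})^\mu$. If $N=1$, each
$D_l(t)$ is a sum of some of the $U_j$, so we also have
$\prod_l(1-D_l(t))\leq\prod_j(1-U_j)$. Both bounds now follow from
Theorem \ref{theorem:walk}. Example \ref{example:nested} gives
equality in (\ref{equation:product}).
\end{IEEEproof}

For fixed priorities on one processor, there is a shorter route to a
weaker bound. A task that finds $f$ free slots in a window takes
$\min\{c_X,f\}\geq u_Xf$ of them, which gives one factor for each
priority level. To obtain one factor for each period, when
executions with different periods interleave in priority, we have
used Theorem \ref{theorem:walk}.

\section{Approximation Bounds for the Greedy Maximizer}
\label{section:greedy}

In this section, we return to rewards. We first evaluate the Greedy
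Maximizer in a single frame, and then in the long run.

For a debt vector $d\geq0$, let $GM(d)$ be the value of
$\sum_Xd_X\tilde q_X$ in a frame scheduled by the Greedy Maximizer
with debts $d$. Let $OPT(d)$ be the maximum of this sum over all
schedules of the frame.

\begin{theorem}\label{theorem:frame}
For all systems and all $d\geq0$,
\[
GM(d)\geq\rho_\mu\,OPT(d).
\]
The constant $\rho_\mu$ cannot be increased if $N=1$ or if $m+1$
divides $N$. For each $N$, the best constant that holds for all $m$
is $1-1/e$.
\end{theorem}
\begin{IEEEproof}
We decompose the weights into levels, as is standard for greedy
algorithms \cite{KH}. Fix $\theta>0$, and call an execution
\emph{heavy} if its weight exceeds $\theta$. Let $c_X(\theta)$ be
the number of indices $i$ with $d_Xr^i_X>\theta$, and let
$U(\theta):=\sum_Xc_X(\theta)/\tau_X$. Since $r^i_X$ is
non-increasing in $i$, the $i^{th}$ execution of a job of $X$ is
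heavy exactly when $i\leq c_X(\theta)$. Hence no schedule has more
than $T\min\{U(\theta),N\}$ heavy executions.

The Greedy Maximizer passes over an available heavy execution only
if it performs $N$ other heavy executions in the same slot. Thus,
its heavy executions form a work-conserving schedule for the sizes
$c_X(\theta)$, where tasks of size zero are omitted. By
(\ref{equation:mean}), it has at least $\rho_\mu
T\min\{U(\theta),N\}$ of them. The total weight of any schedule is
the integral over $\theta>0$ of its number of heavy executions,
which proves the inequality.

For tightness, the case $\mu=1$ is trivial. Let $m\geq2$, and take
$N$ copies of each task of the nested system with $U_j=1/m$ and
$b=m$. Set all debts to $1$. Let the first $c_j$ executions of a
copy of task $j$ earn $r_j$ each and later ones earn nothing, where
$1+\epsilon\geq r_1>\dots>r_m>1$. The $N$ copies of a task receive
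their rewarded executions simultaneously, as in Example
\ref{example:nested}, so $GM\leq(1+\epsilon)\rho_mNT$. Serving the
$m$ periods in round robin order rewards every execution, so
$OPT\geq NT$. This settles $N=1$. Letting $m\rightarrow\infty$
proves the last claim.

If $m+1$ divides $N$, where now $m\geq1$, use the same construction
with $U_j=1/(m+1)$ and $b=m+1$. Add $N/(m+1)$ tasks of period
$\tau_m$ that earn $1$ for every execution. The copies leave a
fraction $(1-\frac1{m+1})^m$ of the slots, and in these slots only
$N/(m+1)$ processors earn a reward. Hence
$GM\leq(1+\epsilon)\rho_{m+1}NT$. Alternatively, we can give each
added task its own processor, and let every other processor serve
$m+1$ copies in round robin order. This shows $OPT\geq NT$.
\end{IEEEproof}

The passage to the long run uses the quadratic Lyapunov function of
\cite{HK}.

\begin{theorem}\label{theorem:approx}
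The Greedy Maximizer fulfills $q^*$ whenever $q^*/\rho_\mu$ is
feasible. In particular, it is a $1/\rho_m$-approximation policy on
one processor, and an $e/(e-1)$-approximation policy on any number
of processors.
\end{theorem}
\begin{IEEEproof}
Averaging over the frames of a policy that fulfills $q^*/\rho_\mu$
shows that $\sum_Xd_Xq^*_X\leq\rho_\mu OPT(d)$ for all $d\geq0$. By
Theorem \ref{theorem:frame}, the Greedy Maximizer therefore has
$\sum_Xd_X(k)(q^*_X-\tilde q_X(k))\leq0$ in every frame. Squaring
(\ref{equation:debt}) gives
$\sum_Xd_X(k+1)^2\leq\sum_Xd_X(k)^2+C$, where $C$ does not depend on
$k$. Thus $d_X(k)=O(\sqrt k)$, and the system is fulfilled.
\end{IEEEproof}

Example 1 of \cite{HK} exhibits one frame in which $GM<OPT$. The
next lemma turns suitable frames into permanent failures.

\begin{lemma}\label{lemma:ray}
Let $G$ be a positive vector. Suppose that, with debts $G$, the
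Greedy Maximizer earns the rewards $G$ in a frame, however ties are
broken. Then it does not fulfill $(1+\epsilon)G$ for any
$\epsilon>0$.
\end{lemma}
\begin{IEEEproof}
Multiplying all debts by a positive number preserves the order of
weights. By induction, $d(k)=(1+k\epsilon)G$ and $\tilde q(k)=G$ for
all $k$.
\end{IEEEproof}

\begin{example}\label{example:lower}
Let $N=1$, and let tasks $A,B,C$ have periods $54,9,3$. A job of $A$
earns $140$ for each of its first nine executions and $28$ for each
later one. A job of $B$ earns $105$ for each of its first three
executions and then nothing. A job of $C$ earns $100,25,25$. With
debts $G=(1260,1575,1500)$, we have
\[
140G_A>105G_B>100G_C>25G_C>28G_A .
\]
Hence $A$ takes the first nine slots. In each of the other five
periods of $B$, task $B$ takes three slots and $C$ takes six. The
resulting rewards equal $G$. Round robin earns
$(1512,1890,1800)=\frac65G$. By Lemma \ref{lemma:ray}, the Greedy
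Maximizer is not a $p$-approximation policy for any $p<6/5$.
$\blacksquare$
\end{example}

\section{Utilization Bounds}
\label{section:utilization}

An approximation bound says nothing about a system in which some
task needs nearly its maximum reward, even if the processor is
lightly loaded. In this section, we give guarantees that depend only
on the total load. We assume $N=1$.

\begin{definition}
The \emph{load} $\lambda$ of a system is the minimum of
$\frac1T\sum_{X,i}f^i_X$ subject to $0\leq f^i_X\leq T/\tau_X$ and
$\sum_if^i_Xr^i_X\geq q^*_X$ for all $X$. The \emph{utilization
bound} of a class of systems is the supremum of all $x\in[0,1]$ such
that the Greedy Maximizer fulfills every strictly feasible system in
the class with $\lambda\leq x$.
\end{definition}

By Theorem 4 of \cite{HK}, a system is feasible if and only if these
constraints can be satisfied and $\lambda\leq1$. We first show that
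some restriction on rewards is necessary.

\begin{theorem}\label{theorem:zero}
With general concave rewards, the utilization bound is zero, even
for two tasks with harmonic periods.
\end{theorem}
\begin{IEEEproof}
Let $L\geq3$, $\tau_A=L^2$, and $\tau_B=L$. Set $r^i_A=1$ for $i\leq
L$ and $r^i_A=L^{-3}$ otherwise. Set $r^1_B=1$ and $r^i_B=L^{-2}$
otherwise. Let $G_A=L$ and $G_B=L-1+(L-1)^2/L^2$. With debts $G$,
the weights satisfy $G_A>G_B>G_BL^{-2}>G_AL^{-3}$. Thus, $A$ takes
the first $L$ slots and $B$ takes all others, which yields the
rewards $G$.

Executing $B$ once per period and $A$ for $L+1$ slots yields
$(L+L^{-3},L)$, which exceeds $G$ in both coordinates. For small
$\epsilon$, the requirements $(1+\epsilon)G$ are therefore strictly
feasible, with load at most $(2L+1)/L^2$. By Lemma \ref{lemma:ray},
they are not fulfilled.
\end{IEEEproof}

We say that rewards are \emph{capped linear} if $r^i_X=r_X>0$ for
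$i\leq c_X$ and $r^i_X=0$ for $i>c_X$. We assume this from now on.
Let $a_X:=q^*_X/(r_XT)$. Then $\lambda=\sum_Xa_X$, and the system is
feasible exactly when $\lambda\leq1$ and $a_X\leq u_X$ for all $X$.
It is strictly feasible when all these inequalities are strict.

Let the \emph{share} $s_X(k)$ be the fraction of the slots of frame
$k$ in which $X$ earns a reward. The Greedy Maximizer serves
incomplete jobs according to the priorities $w_X(k):=r_Xd_X(k)$.
These satisfy $w_X(1)=r_X^2Ta_X$ and
\begin{equation}\label{equation:priority}
w_X(k+1)=[w_X(k)+r_X^2T(a_X-s_X(k))]^+ .
\end{equation}

\subsection{Sufficient Conditions}

For a set of tasks, let $R(t):=\sum_Xc_X\lceil t/\tau_X\rceil$,
which bounds the work that they release in any $t$ consecutive
slots. The next lemma is the classical analysis of \cite{LL,BBB}. We
include its proof because our jobs can be dropped.

\begin{lemma}\label{lemma:classical}
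Consider a work-conserving schedule of a frame. If $R(t)<t$, then no
$t$ consecutive slots are all busy. If a job with the longest period
is not completed, then $U\geq m(2^{1/m}-1)$, and $U\geq1$ in the
case of harmonic periods.
\end{lemma}
\begin{IEEEproof}
A maximal run of busy slots either starts the frame or follows an
idle slot. Hence it executes no job released before it. If it has at
least $t$ slots, its first $t$ slots show that $R(t)\geq t$.

Suppose that a job with the longest period $\tau$ is not completed.
Its whole window is busy, so $R(t)\geq t$ for all $t\leq\tau$. For
harmonic periods, $R(\tau)=U\tau$, and so $U\geq1$.

In general, let $t_j\in(\tau/2,\tau]$ be the largest multiple of the
$j^{th}$ period that does not exceed $\tau$. Number the $n\leq m$
periods so that $t_1\leq\dots\leq t_n$, and put
\[
R_j:=2\sum_{l<j}U_lt_l+\sum_{l\geq j}U_lt_l,\qquad 1\leq j\leq n+1.
\]
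Rounding $t_j$ up to a multiple of the $l^{th}$ period gives at most
$2t_l$, and at most $t_l$ if $l\geq j$. Hence $t_j\leq R(t_j)\leq
R_j$, and $R_{j+1}=R_j+U_jt_j\leq(1+U_j)R_j$. Since
$R_{n+1}=2R_1>0$, we get $2\leq\prod_j(1+U_j)\leq(1+U/m)^m$.
\end{IEEEproof}

Thus, in a set of tasks, either some task never loses an execution,
or the utilization is large and Theorem \ref{theorem:idle} keeps the
processor busy. Define
\[
\sigma_m:=1-(2-2^{1/m})^m .
\]
Since $(2-2^{1/m})2^{1/m}<1$, we have $\sigma_m>1/2$.

\begin{theorem}\label{theorem:sufficient}
On one processor, the Greedy Maximizer fulfills every feasible
system with capped linear rewards and $\lambda\leq\sigma_m$. If the
periods are harmonic, $\lambda\leq\rho_m$ suffices.
\end{theorem}
\begin{IEEEproof}
Let $U^*:=m(2^{1/m}-1)$ for the first claim and $U^*:=1$ for the
second. In both cases, $\lambda\leq1-(1-U^*/m)^m$.

Say that a non-empty set $B\subseteq S$ \emph{leads} in a frame if
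the priorities of its tasks are positive and exceed all other
priorities. The rewarded executions of $B$ then form a
work-conserving schedule for $B$. We claim that there is a non-empty
$B'\subseteq B$, depending only on $B$, such that
\begin{equation}\label{equation:pooling}
\sum_{X\in B'}(a_X-s_X(k))\leq0\quad\mbox{whenever $B$ leads.}
\end{equation}
If the utilization of $B$ is below $U^*$, let $B'$ consist of one
task $X$ with the longest period in $B$. Lemma \ref{lemma:classical}
gives $s_X(k)=u_X\geq a_X$. Otherwise, let $B'=B$. Then
(\ref{equation:mean}) gives $\sum_{X\in
B}s_X(k)\geq1-(1-U^*/m)^m\geq\lambda$. This proves the claim.

We now argue as in \cite{DW}. Suppose that the system is not
fulfilled. Then $\max_Xw_X(k_n)\geq\epsilon k_n$ for some
$\epsilon>0$ and some sequence $k_n\rightarrow\infty$. Set
$w_X(0)=0$ and interpolate linearly between integers. The functions
$x\mapsto w_X(k_nx)/k_n$ on $[0,1]$ have a common Lipschitz
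constant. Along a subsequence, they converge uniformly to Lipschitz
functions $\phi_X$. The function $\phi:=\max_X\phi_X$ is Lipschitz,
with $\phi(0)=0<\phi(1)$. Hence there is a point $x\in(0,1)$ at
which $\phi$ and all $\phi_X$ are differentiable, $\phi(x)>0$, and
$\phi'(x)>0$.

Let $B:=\{X\,|\,\phi_X(x)=\phi(x)\}$. For $X\in B$, the function
$\phi-\phi_X$ has a minimum at $x$, so $\phi'_X(x)=\phi'(x)>0$. By
continuity and uniform convergence, there is a neighborhood of $x$
with the following property for all large $n$. In every frame $k$
with $k/k_n$ in the neighborhood, $B$ leads and its priorities are
at least $k_n\phi(x)/2$. The truncation in (\ref{equation:priority})
is then inactive for tasks in $B$. By (\ref{equation:pooling}),
$\sum_{X\in B'}w_X(k)/r_X^2$ does not increase over these frames. In
the limit, $\sum_{X\in B'}\phi'_X(x)/r_X^2\leq0$, which is a
contradiction.
\end{IEEEproof}

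\subsection{Systems That Are Not Fulfilled}

In a nested system, the first task completes all of its jobs, so its
debt falls and the wasteful order does not persist. We overcome this
by making the policy reverse the order in rare frames. The following
lemma shows how to realize such a cycle.

\begin{lemma}\label{lemma:cycle}
Fix the periods and the sizes $c_X$. Let $s(1),\dots,s(H)$ be
vectors whose mean $\bar s$ satisfies $\sum_X\bar s_X<1$ and $\bar
s_X<u_X$ for all $X$. Suppose that
\[
y_X(k):=k\bar s_X-\sum_{l<k}s_X(l)>0,\qquad 1\leq k\leq H .
\]
Suppose also that there are $\gamma_X>0$ such that, for each $k$,
scheduling a frame with the priorities $\gamma_Xy_X(k)$ yields the
shares $s(k)$, however ties are broken. Then there are strictly
feasible systems with these periods and sizes, and with loads
arbitrarily close to $\sum_X\bar s_X$, that the Greedy Maximizer
does not fulfill.
\end{lemma}
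\begin{IEEEproof}
Let $r_X=\sqrt{\gamma_X/T}$ and $a_X=\bar s_X+\epsilon/\gamma_X$.
This system is strictly feasible for small $\epsilon>0$. Extend
$s(k)$ with period $H$, which makes $y(k)$ periodic as well. By
(\ref{equation:priority}) and induction, we have
$w_X(k)=\gamma_Xy_X(k)+\epsilon k$, and the shares in frame $k$ are
$s(k)$, because the common term $\epsilon k$ does not affect the
order. The average share of each task is thus $\bar s_X<a_X$.
\end{IEEEproof}

We will use the following special case. Suppose that a task
repeatedly receives the share $s$ in $K-1$ frames and then the share
$s'>0$ in one frame. Then its $y(k)$ has period $K$, and
\begin{equation}\label{equation:sawtooth}
\frac{y(k)}{s'}=1+\Big(1-\frac kK\Big)\Big(\frac s{s'}-1\Big),
\qquad1\leq k\leq K .
\end{equation}

\begin{theorem}\label{theorem:harmonic}
On one processor, the utilization bound for capped linear rewards
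and at most $m$ distinct harmonic periods is exactly $\rho_m$.
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{theorem:sufficient}, it remains to construct
failures for $m\geq2$. Let $L,K\geq2$. Take the nested system with
$U_j=1/m$ and $b=m$, multiply all periods and sizes by $L$, and then
increase $c_m$ from $L$ to $L+1$.

Under the priority order $1,\dots,m$, the shares are
$s_j=u_j(1-1/m)^{j-1}$, as in Example \ref{example:nested}. Now
consider the reverse order. For each $j\geq2$, tasks $j,\dots,m$
have utilization below $1$, so Lemma \ref{lemma:classical} shows
that task $j$ receives $s'_j=u_j$. Task $1$ has one job per frame
and receives all that remains, namely $s'_1=(1-1/L)/m<u_1$.

Apply Lemma \ref{lemma:cycle} to $K-1$ frames with shares $s$,
followed by one frame with shares $s'$. Let
$\gamma_j=(1+j\eta)/s'_j$. The ratios $s_j/s'_j$ are positive and
strictly decreasing in $j$. For small $\eta>0$,
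(\ref{equation:sawtooth}) therefore gives the order $1,\dots,m$ when
$k<K$, and the reverse order when $k=K$, as required. Each task
receives less than $u_j$ in some frame, so $\bar s_j<u_j$. Finally,
\[
\sum_j\bar s_j=1-\Big(1-\frac1K\Big)\Big(1-\frac1m\Big)^{m-1}
\Big(1-\frac{L+1}{mL}\Big),
\]
which is below $1$ and tends to $\rho_m$ as $K,L\rightarrow\infty$.
\end{IEEEproof}

For harmonic periods, a load of $1-1/e\approx0.632$ is thus always
safe. This is false for arbitrary periods. To show this, we combine
a nested system with the worst case of Liu and Layland.

\begin{theorem}\label{theorem:general}
On one processor, the utilization bound for capped linear rewards
and arbitrary periods is at least $1/2$ and at most
\[
1-(\ln2)\,e^{1/\ln2-2}\approx0.603 .
\]
\end{theorem}
\begin{IEEEproof}
The lower bound follows from Theorem \ref{theorem:sufficient}. For
the upper bound, fix integers $b>\ell\geq1$ and $h,K\geq2$, and let
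$Q$ be a large integer. Put $\alpha:=1-\ell/b$ and
$\xi:=1/((b-\ell)Q)$. We assume $(1+\xi)\alpha<1$ and $h\xi<1$. Call
$Qb^{\ell+1}$ slots a \emph{unit}.

The \emph{short} tasks $j=1,\dots,\ell$ form the nested system with
denominator $b$ and utilizations $1/b$. The \emph{long} tasks
$i=0,\dots,h-1$ have periods of $h+i$ units and sizes of
$(1+\xi)\alpha$ units. These sizes are multiples of $b^\ell$ slots.
The total utilization of the long tasks is
\[
\hat U:=(1+\xi)\alpha\sum_{i=0}^{h-1}\frac1{h+i}\in(\alpha/2,1).
\]

In an \emph{ordinary} frame, the long tasks have the highest
priorities, in any order, followed by the short tasks in the order
$1,\dots,\ell$. The long tasks release less than $h$ units of work
in any $h$ units. By Lemma \ref{lemma:classical}, they complete all
their jobs. Each of their busy runs starts at a release and lasts
for a sum of sizes, so it consists of whole windows of short task
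$1$. Hence short task $j$ receives
\[
s_j=(1-\hat U)(1-1/b)^{j-1}/b,
\]
and the idle fraction is $(1-\hat U)(1-1/b)^\ell$.

In the \emph{special} frame for $i$, the short tasks come first, in
the order $\ell,\dots,1$, and long task $i$ comes last. By Lemma
\ref{lemma:classical}, each short task receives $s'_j=1/b$, and
together they leave exactly a fraction $\alpha$ of each unit. Delete
their slots, and rescale time so that the rest of each unit has
length $1$. The long tasks now have periods $h,\dots,2h-1$ and size
$1+\xi$.

The long tasks other than $i$ release at most $(h-1)(1+\xi)<h$ work
in any half-open interval of length $h$. So they complete all their
jobs, and the set of slots that they use does not depend on their
order. They use $(h-1)(1+\xi)$ time in $[0,h)$. Their releases at
$h,\dots,h+i-1$ fill all of $[h,h+i)$. Hence the first job of task
$i$ is not completed.

On the other hand, consider any job of task $i$, released at time
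$t$. Let $t_0\leq t$ be the earliest time such that the other long
tasks are busy throughout $[t_0,t)$. In $[t_0,t_0+h)$, they execute
only work released in this interval, so they leave at least
$1-(h-1)\xi$ of it free. All this free time lies in $[t,t+h)$ and is
available to the job. Therefore, task $i$ receives the share
$(1-\beta_i)u_i$, where $0<\beta_i\leq h\xi$.

Consider the cycle of $H=hK$ frames in which frame $(i+1)K$ is
special for $i$, for each $i$, and all other frames are ordinary.
For long task $i$,
\[
\frac{y_i(k)}{u_i}=1-\frac{\beta_ik}{hK}
+\beta_i\mathbf 1\{k>(i+1)K\}.
\]
This lies in $[1-h\xi,1+h\xi]$ and has its unique minimum at
$k=(i+1)K$. Let $\gamma_i:=1/y_i((i+1)K)$ and
$\kappa:=(1+h\xi)/(1-h\xi)$. The priority $\gamma_iy_i(k)$ then
equals $1$ in the special frame for $i$, and lies in $(1,\kappa]$ in
all other frames.

For short task $j$, (\ref{equation:sawtooth}) shows that $by_j(k)=1$
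in special frames. In ordinary frames, $by_j(k)$ is positive,
strictly decreasing in $j$, and at most $1-\alpha/(2K)$. Choose $Q$
so large that $\kappa(1-\alpha/(2K))<1$, and let
$\gamma_j:=b\kappa(1+j\eta)$. For small $\eta>0$, every frame then
has the required order. Each task loses executions in some frame,
and the total mean share is at most
\[
1-(1-1/K)(1-\hat U)(1-1/b)^\ell<1 .
\]
So Lemma \ref{lemma:cycle} applies.

Finally, let $h,K,b\rightarrow\infty$ with
$\alpha\rightarrow1/\ln2-1$, choosing $Q$ as above each time. Then
$1-\hat U\rightarrow\ln2$ and $(1-1/b)^\ell\rightarrow
e^{1/\ln2-2}$, which gives the stated bound.
\end{IEEEproof}

Table \ref{table:values} lists some values of our guarantees.

\begin{table}[t]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline $m$ & 1 & 2 & 3 & 6 & $\infty$\\
\hline $1/\rho_m$ & 1 & 1.333 & 1.421 & 1.504 & 1.582\\
\hline $\rho_m$ & 1 & 0.750 & 0.704 & 0.665 & 0.632\\
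\hline $\sigma_m$ & 1 & 0.657 & 0.595 & 0.543 & 0.500\\
\hline
\end{tabular}
\end{center}
\caption{Rounded guarantees on one processor: the approximation
bound $1/\rho_m$, and the safe loads for capped linear rewards with
harmonic periods ($\rho_m$) and arbitrary periods ($\sigma_m$).}
\label{table:values}
\end{table}

\section{Concluding Remarks}
\label{section:conclusion}

We have determined how much of a processor a work-conserving
schedule can leave idle when periodic jobs are dropped at the ends
of their periods. For tasks without mandatory parts, this has given
the exact per-frame ratio $\rho_m$ of the Greedy Maximizer on one
processor, and an approximation bound of $e/(e-1)$ on any number of
identical processors. We have also shown that $\rho_m$ is the exact
utilization bound on one processor for capped linear rewards and
harmonic periods.

Two constants remain undetermined. First, the tightness in Theorem
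\ref{theorem:frame} concerns single frames. The smallest $p$ for
which the Greedy Maximizer is a $p$-approximation policy on one
processor is only shown to lie between $6/5$ and $e/(e-1)$. Second,
the utilization bound for capped linear rewards and arbitrary
periods is only located between the two values in Theorem
\ref{theorem:general}.

\end{document}
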